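# Short Proofs for the Communication Complexity of Classification Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players hold lists of labelled examples and pay one unit for every example or bit they send. Kane, Livni, Moran and Yehudayoff proved two principal theorems in this model. Realizability can be decided efficiently exactly when the VC and coVC dimensions are finite, so that $\mathrm P=\mathrm{NP}\cap\mathrm{coNP}$. Learning half-spaces in $\mathbb R^d$, even improperly, costs $\tilde\Omega(d+\log(1/\epsilon))$.

We give short proofs of both at full strength. In the lower bound, Taylor's formula replaces a recursive geometric construction, and one counting inequality replaces information theory. The characterization reduces to the $\epsilon$-net theorem and two counting arguments.

## 1 Introduction

Communication complexity [Yao79] measures how much two parties must tell each other in order to compute together. Kane, Livni, Moran and Yehudayoff [KLMY19] adapted it to learning over infinite domains by letting a party send a whole example at unit cost. Their introduction singles out two results, and we reprove both.

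- **Proper learning.** The classes with an efficient realizability test are those of finite VC and coVC dimension (Theorem 3). Among closed classes, these are the ones with an efficient proper learner (Corollary 4).
- **Improper learning.** The factor $\log(1/\epsilon)$ in the cost of distributed boosting [BBFM12, DPSV12] is essentially necessary, even for half-planes (Theorem 1).

The second result has by far the longer original proof, and most of the saving is there.

| Step | In [KLMY19] | Here |
|---|---|---|
| Planar instances | Recursively rotated and squeezed copies, with an induction on the separator | Tangents to one curve |
| Round elimination | Randomized simulation, mutual information, Markov and Pinsker inequalities | A set lies in the product of its projections |
| Dependence on $d$ | A cited bound on compression schemes | Counting transcripts |
| Certificate length | Two reductions from set disjointness | One pigeonhole argument |
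| Realizability protocol | A margin lemma for AdaBoost | The length of a list |

**Related work.** Our hard inputs have the same tree structure as those of [KLMY19]. We change how the tree is placed in the plane and how it is analyzed. Round elimination is a classical method [Ajt88, NW93, MNSW98], and Viola [Vio25] recently gave a short density argument for ordinary pointer chasing. Lemma 3 belongs to this tradition.

Assadi, Karpov and Zhang [AKZ19] prove a related round tradeoff for planar linear programming. Braverman, Kol, Moran and Saxena [BKMS21] prove an $\Omega(d\log(n/d))$ lower bound in bits on an $n$-point domain. An example can carry $\log n$ bits there, so their bound does not give Theorem 1.

The protocol for Theorem 3 is essentially that of [KLMY19]. We analyze it by Clarkson's doubling argument [Cla95], which is combined with nets in [BG95, AKZ19] and used for distributed linear programming in [AKZ19, VWW20]. Lemma 4 is the textbook fooling-set argument for equality [KN97]. We claim neither of these ideas as new.

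## 2 Model and Main Results

### 2.1 Communication Model

An *example* is a pair $(x,y)\in\mathcal X\times\{\pm1\}$. A *sample* is a finite, possibly empty, list of examples. It is *realizable* by a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ if some $h\in\mathcal H$ is consistent with all its entries. Alice holds $S_a$ and Bob holds $S_b$. Their concatenation is $S$, and $n=|S|$.

Protocols are deterministic, as in [KLMY19]. The transcript so far determines either the output or the next speaker. The speaker sends one bit or one example from their own input, chosen as a function of that input and the transcript. The *sample complexity* is the worst-case number of such steps. Logarithms are to base 2, and $\tilde O,\tilde\Omega$ hide logarithmic factors.

### 2.2 Search/learning Problems

A protocol *learns* $\mathcal H$ with error $\epsilon$ if, on every realizable $S$, it outputs a function that errs on at most $\epsilon|S|$ entries. It is *proper* if its output belongs to $\mathcal H$.

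**Theorem 1** (Realizable case, lower bound; [KLMY19, Theorem 1]). *Let $d\ge2$, $0<\epsilon\le1/3$ and $s=d+\log(1/\epsilon)$. Learning half-spaces in $\mathbb R^d$ with error $\epsilon$ requires sample complexity $\Omega(s/\log s)=\tilde\Omega(d+\log(1/\epsilon))$.*

**Corollary 2** (Convex set disjointness; [KLMY19]). *Suppose each party holds at most $n$ points in the plane. Distinguishing sets with disjoint convex hulls from sets with a common point requires sample complexity $\Omega(\log n/\log\log n)$.*

### 2.3 Decision Problems

The class $\mathcal H$ is in $\mathrm P$ if realizability of $S$ can be decided with sample complexity $\mathrm{poly}(\log n)$.

A *certificate system* of length $T(n)$ for a property of $S$ consists of two tests, one for each party. Each test sees that party's input and a common string of $T(n)$ bits and examples. If $S$ has the property, both tests accept some string whose examples come from $S$. Otherwise no string is accepted by both. The class is in $\mathrm{NP}$ if realizability has a system of length $\mathrm{poly}(\log n)$, and in $\mathrm{coNP}$ if non-realizability does.

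The *VC dimension* is the largest size of a *shattered* set, meaning a set of points all of whose labellings are realizable. The *coVC dimension* is the least $k$ such that a sample is realizable whenever all its subsamples of size at most $k$ are. In upper bounds we take $n\ge2$ and read a dimension of $0$ as $1$.

**Theorem 3** (Characterization of P; [KLMY19, Theorem 5]). *For every class $\mathcal H$, these conditions are equivalent:*

1. *$\mathcal H\in\mathrm P$.*
2. *$\mathcal H\in\mathrm{NP}\cap\mathrm{coNP}$.*
3. *The VC dimension $d$ and the coVC dimension $k$ are finite.*
4. *Realizability can be decided with sample complexity $O(dk^2\log(2k)\log n)$, with $d,k$ finite.*

Call $\mathcal H$ *closed* if it is closed in the product topology on $\{\pm1\}^{\mathcal X}$.

**Corollary 4** (Proper learning; cf. [KLMY19, Theorem 10]). *A closed class in $\mathrm P$ is properly learnable with error $\epsilon\le1/2$ and sample complexity $O(dk^2\log(2k)\log(d/\epsilon))$. For a class outside $\mathrm P$, proper learning costs $\tilde\Omega(1/\epsilon)$ along a sequence $\epsilon\to0$.*

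## 3 Proof Techniques Overview

### 3.1 A Protocol for the Realizability Problem

The parties repeatedly agree on a hypothesis that errs on few entries of their lists, and then duplicate the entries on which it errs. The lists grow slowly, while every error doubles the number of copies of an example. So no example is misclassified often, and any $k$ examples are consistent with one of the hypotheses.

### 3.2 Convex Set Disjointness

Think of a game in which Alice and Bob alternately choose letters of a word. Each fixes a strategy and holds some of the words compatible with it. Let $u$ be the word produced by playing the two strategies against each other. A word of one player can first leave $u$ only at a move of the other. The parity of the first difference from $u$ therefore identifies who holds the word.

We place the words on a curve whose tangent at $u$ separates the two parities. This makes all disjoint inputs realizable. A counting argument then shows that each message advances the game by at most one move, so a short protocol cannot always label $u$ correctly.

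## 4 Discussion and Future Research

**Randomization.** Theorem 1 concerns deterministic protocols, and our counting uses this. The information-theoretic argument of [KLMY19] also tolerates a small probability of error. We do not recover that extension.

**The dependence on $k$.** Since our lists only grow, old nets can be reused. Appendix D, which is not needed for the results above, lowers the bound in Theorem 3 to $O(dk\log^3(2k)\log n)$. For convex set disjointness in $\mathbb R^d$ both dimensions are $O(d)$, so $\tilde O(d^2\log n)$ examples suffice in place of $\tilde O(d^3\log n)$. A bound of this order, in bits, was known when the inputs come from a public $n$-point domain [BKMS21].

**An open question.** We do not know whether the factor $\log\log n$ in Corollary 2 can be removed.

## References

- [Ajt88] M. Ajtai. A lower bound for finding predecessors in Yao's cell probe model. *Combinatorica* 8, 1988.
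- [AKZ19] S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019. arXiv:1903.05617.
- [BBFM12] M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.
- [BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.
- [BG95] H. Brönnimann, M. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.* 14, 1995.
- [BGK26] S. Bhore, A. Gupta, A. Kumar. Improved online hitting set algorithms for structured and geometric set systems. arXiv:2603.14293.
- [BKMS21] M. Braverman, G. Kol, S. Moran, R. Saxena. Near optimal distributed learning of halfspaces with two parties. *COLT*, 2021. See also arXiv:1909.03547.
- [BS80] J. Bentley, J. Saxe. Decomposable searching problems I. *J. Algorithms* 1, 1980.
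- [Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.
- [DPSV12] H. Daumé III, J. Phillips, A. Saha, S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. *ALT*, 2012.
- [HW87] D. Haussler, E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.
- [KLMY19] D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019. Theorem numbers refer to arXiv:1711.05893.
- [KN97] E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
- [MNSW98] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.* 57, 1998.
- [NW93] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.* 22, 1993.
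- [Vio25] E. Viola. Communication complexity of pointer chasing via the fixed-set lemma. arXiv:2507.08919.
- [VWW20] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. *SODA*, 2020.
- [Yao79] A. Yao. Some complexity questions related to distributive computing. *STOC*, 1979.

## A Technical Background

Theorem 1 needs no outside result. Theorem 3 needs only the following one, which the original proof also uses.

An *$\epsilon$-net* of a list $L$ of examples is a sublist such that every $h\in\mathcal H$ consistent with it errs on at most $\epsilon|L|$ entries of $L$.

**The $\epsilon$-net theorem** [HW87, BEHW89]. *If $\mathcal H$ has VC dimension at most $d$, where $d\ge1$, and $0<\epsilon\le1/2$, then every list has an $\epsilon$-net of size $O\big(\frac d\epsilon\log\frac1\epsilon\big)$.*

This is the usual theorem applied to the error sets $\{(x,y):h(x)\ne y\}$, which have VC dimension at most $d$. The list need not be realizable.

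## B Search Problems: Proofs

We work with the $N=m^r$ words in $[m]^r$. For distinct words $u,v$, let $\Delta(u,v)\in[r]$ be the first position in which they differ.

### B.1 A Curve and Its Tangents

**Lemma 1.** *There are distinct points $p_v\in\mathbb R^2$ and non-vertical lines $\ell_v\ni p_v$, for $v\in[m]^r$, with the following property. For $v\ne u$, the point $p_v$ is strictly above $\ell_u$ if $\Delta(u,v)$ is odd, and strictly below $\ell_u$ if it is even.*

*Proof.* Place numbers $x_v$ on the real line in lexicographic order. If two consecutive words first differ at position $j$, leave a gap of length $(4N)^{-j}$ between them, and call it a gap of type $j$. Let $g=(-1)^{j+1}$ on gaps of type $j$, and obtain $f$ by integrating $g$ twice. Set $p_v=(x_v,f(x_v))$, and let $\ell_v$ be the tangent to $f$ at $p_v$.

Let $\Delta(u,v)=j$, and let $I$ be the interval between $x_u$ and $x_v$. All words between $u$ and $v$ share their first $j-1$ letters. So all gaps in $I$ have type at least $j$, and at least one has type exactly $j$. The gaps of larger type have total length less than $N(4N)^{-j-1}\le|I|/4$.

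By Taylor's formula, the height of $p_v$ above $\ell_u$ is $\int_I|x_v-t|\,g(t)\,dt$. Since $(-1)^{j+1}g=1$ outside the gaps of larger type,
$$
(-1)^{j+1}\int_I|x_v-t|\,g(t)\,dt\;>\;\frac{|I|^2}{2}-2\cdot|I|\cdot\frac{|I|}{4}\;=\;0. \qquad\blacksquare
$$

### B.2 The Inputs

We define sets $\mathcal A_r,\mathcal B_r$ of *strategies*, each of which *owns* some words of length $r$. Let $\mathcal A_0=\mathcal B_0=\{0,1\}$, where $1$ owns the empty word and $0$ owns nothing. For $r\ge1$, let
$$
\mathcal A_r=(\mathcal B_{r-1})^m,\qquad \mathcal B_r=[m]\times\mathcal A_{r-1}.
$$

- The strategy $a=(b_1,\dots,b_m)$ owns the words $jv$ with $j\in[m]$ and $v$ owned by $b_j$.
- The strategy $b=(i,a')$ owns the words $iv$ with $v$ owned by $a'$.

A pair $(a,b)$ is *disjoint* if no word is owned by both. In the notation above, $(a,b)$ is disjoint exactly when $(a',b_i)$ is.

Given $(a,b)$, Alice receives $(p_v,+1)$ for each $v$ owned by $a$, and Bob receives $(p_v,-1)$ for each $v$ owned by $b$.

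**Lemma 2.** *If $(a,b)$ is disjoint, then a line strictly separates Alice's points from Bob's.*

*Proof.* We claim that there is a word $u$ such that, for $v\ne u$, the position $\Delta(u,v)$ is odd whenever $a$ owns $v$, and even whenever $b$ owns $v$.

For $r=0$ this is vacuous. For $r\ge1$, take the word $u'$ given by induction for $(a',b_i)$, and set $u=iu'$. An owned word that does not start with $i$ is owned only by $a$, and has $\Delta=1$. For words that start with $i$, the extra letter exchanges both the owners and the parities. This proves the claim.

By Lemma 1, Alice's points are strictly above $\ell_u$ and Bob's are strictly below it, apart from $p_u$. At most one party holds $p_u$, so a small vertical shift of $\ell_u$ completes the separation. $\blacksquare$

### B.3 Round Elimination

Let $A\subseteq\mathcal A_r$ and $B\subseteq\mathcal B_r$. In a *conversation* on $A\times B$, the parties alternately send a total of $r$ messages from an alphabet of size $M$, starting with the holder of $a\in A$. Each message depends only on the speaker's strategy and the earlier messages.

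A *clash* consists of two disjoint pairs with the same transcript, together with a word owned by one party in the first pair and by the other party in the second.

**Lemma 3.** *Let $\delta=\ln(2M)/m$. Suppose $A$ and $B$ omit fractions $\alpha$ and $\beta$ of $\mathcal A_r$ and $\mathcal B_r$, where $\alpha+\beta+r\delta<1/2$. Then every conversation on $A\times B$ has a clash.*

*Proof.* We use induction on $r$. If $r=0$, nothing is omitted, and the pairs $(1,0)$ and $(0,1)$ clash.

Let $r\ge1$. Since $\alpha<1/2$, the most common first message is sent on a set $C\subseteq A$ of density at least $1/(2M)$ in $(\mathcal B_{r-1})^m$. Let $P_i\subseteq\mathcal B_{r-1}$ be the projection of $C$ to coordinate $i$, and let $Q_i=\{a'\in\mathcal A_{r-1}:(i,a')\in B\}$. Write $\alpha_i$ and $\beta_i$ for the fractions that $P_i$ and $Q_i$ omit. Since $C\subseteq P_1\times\dots\times P_m$,
$$
\frac1{2M}\le\prod_{i=1}^m(1-\alpha_i)\le e^{-\sum_i\alpha_i}.
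$$
Thus the $\alpha_i$ have average at most $\delta$. The $\beta_i$ have average $\beta$, so we can fix $i$ with
$$
\alpha_i+\beta_i+(r-1)\delta\le\beta+r\delta<1/2 .
$$

For each $b'\in P_i$, fix an element $e(b')\in C$ whose $i$-th coordinate is $b'$. Given $(a',b')\in Q_i\times P_i$, run the conversation on the pair $\big(e(b'),(i,a')\big)$. The first message is constant. The other $r-1$ messages form a conversation on $Q_i\times P_i$, started by the holder of $a'$.

By induction this conversation has a clash, at some word $v$. The two corresponding pairs in $A\times B$ are disjoint, have the same transcript, and clash at $iv$. $\blacksquare$

### B.4 Proof of Theorem 1 and Corollary 2

*The dependence on $\epsilon$.* It suffices to consider inputs in a plane. Take $m=r^3$, $N=r^{3r}$ and $M=N+3$. Then $r\delta=\ln(2N+6)/r^2<1/2$ for all large $r$.

Suppose a protocol learns half-planes with error $\epsilon<1/N$, in at most $r/2$ steps on realizable inputs of size at most $N$. Run it on the inputs of Section B.2. Insert "pass" messages so that the speakers alternate, starting with Alice, and pad or truncate to $r$ messages. Each message is one of $N$ points (its label is determined by the speaker), a bit, or a pass. So this is a conversation on $\mathcal A_r\times\mathcal B_r$, and by Lemma 3 it has a clash, at some word $v$.

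Both inputs in the clash have size at most $N$ and are realizable by Lemma 2. On them the protocol finishes within the conversation, so it outputs the same function $h$. Since $\epsilon<1/N$, this function makes no error on either input. Hence $h(p_v)=+1$ and $h(p_v)=-1$, a contradiction.

Choosing the largest $r$ with $r^{3r}<1/\epsilon$ gives the lower bound $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ for all $\epsilon$ below an absolute constant.

*The dependence on $d$.* Give Alice any of the $2^d$ labellings of $d$ fixed affinely independent points, and give Bob nothing. All these inputs are realizable. A protocol with at most $T$ steps has at most $(2d+2)^T$ transcripts on them. One output has error at most $1/3$ on at most
$$
\sum_{i\le d/3}\binom di\le 2^{d/3}\sum_{i=0}^d\binom di2^{-i}=2^{d/3}(3/2)^d<1.9^d
$$
labellings. Therefore $(2d+2)^T\ge(2/1.9)^d$, and $T=\Omega(d/\log d)$. The larger of the two lower bounds is $\Omega(s/\log s)$. $\blacksquare$

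*Proof of Corollary 2.* Take the largest $r$ with $r^{3r}\le n$. As above, a protocol with at most $r/2$ steps has a clash $(a,b),(\bar a,\bar b)$, where $a$ and $\bar b$ own a common word. By Lemma 2, the common transcript ends with the answer "disjoint". Induction on the messages shows that $(a,\bar b)$ produces the same transcript, although its two sets share a point. $\blacksquare$

## C Decision Problems: Proofs

### C.1 Certificates

Call a non-realizable sample *minimal* if all its proper subsamples are realizable.

**Lemma 4.** *If there is a shattered set of size $n$, then certificates of realizability have length $T(n)=\Omega(n/\log n)$. If there is a minimal non-realizable sample of size $n$, the same holds for certificates of non-realizability.*

*Proof.* For sets $I,J\subseteq[n]$ of size $\lfloor n/2\rfloor$, define an input $(I,J)$ of size $n$ as follows.

- If $x_1,\dots,x_n$ are shattered, Alice gets $(x_i,+1)$ for $i\in I$, and Bob gets $(x_j,-1)$ for $j\notin J$. The input is realizable exactly when $I=J$.
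- If $z_1,\dots,z_n$ is minimal non-realizable, Alice gets $z_i$ for $i\in I$, and Bob gets $z_j$ for $j\notin J$. The input is non-realizable exactly when $I=J$.

In either case every input $(I,I)$ has a certificate. These certificates are distinct, because one shared by $(I,I)$ and $(J,J)$ would also be accepted on $(I,J)$. Together they use at most $2n+2$ different symbols, so $(2n+2)^{T(n)}\ge\binom n{\lfloor n/2\rfloor}\ge 2^n/(n+1)$. $\blacksquare$

### C.2 The Protocol

> **A protocol for the realizability problem**
>
> The parties exchange their input sizes and set $T=\lfloor2k\log n\rfloor+1$. Each keeps a list, initially equal to their input. For $t=1,\dots,T$:
>
> 1. Each sends a $\frac1{3k}$-net of their list.
> 2. If no $h\in\mathcal H$ is consistent with both nets, they reject. Otherwise they choose such an $h_t$ by a rule fixed in advance.
> 3. Each duplicates every entry of their list on which $h_t$ errs.
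>
> If all $T$ rounds are completed, they accept.

**Lemma 5.** *If the protocol accepts, then every example of $S$ is misclassified by fewer than $T/k$ of the $h_t$.*

*Proof.* Each round lengthens each list by a factor of at most $1+\frac1{3k}\le2^{1/(2k)}$. An example misclassified $c$ times ends with at least $2^c$ copies. Hence $2^c\le n\,2^{T/(2k)}<2^{T/k}$. $\blacksquare$

### C.3 Proof of Theorem 3 and Corollary 4

**$1\Rightarrow2$.** The transcript, padded to the required length, certifies either answer. Each party checks the answer and their own messages.

**$2\Rightarrow3$.** If $d=\infty$, there are arbitrarily large shattered sets. If $k=\infty$, there are arbitrarily large minimal non-realizable samples. In each case Lemma 4 rules out one of the two polylogarithmic certificate systems.

**$3\Rightarrow4$.** If the protocol rejects, it has found a non-realizable set of examples from $S$. If it accepts, then by Lemma 5 any set of at most $k$ examples of $S$ is consistent with some $h_t$. So $S$ is realizable, by the definition of $k$. The cost is $O(\log n)$ bits and $2T=O(k\log n)$ nets of size $O(dk\log(2k))$.

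**$4\Rightarrow1$.** For a fixed class the bound is $O(\log n)$. $\blacksquare$

*Proof of Corollary 4.* This deduction follows [KLMY19]. Let $\mathcal H\in\mathrm P$ be closed. The parties replace their inputs by $\epsilon$-nets and run the protocol, which accepts at the stated cost.

Let $K\subseteq\mathcal X\times\{\pm1\}$ consist of all examples misclassified by fewer than $T/k$ of the $h_t$. Both parties know $K$, and it contains both $\epsilon$-nets by Lemma 5. Any set of at most $k$ members of $K$ is consistent with some $h_t$, so every finite subset of $K$ is realizable. By Tychonoff's theorem $\{\pm1\}^{\mathcal X}$ is compact, and hence so is $\mathcal H$. Thus some $h\in\mathcal H$ is consistent with all of $K$. The parties output such an $h$ by a fixed rule, and its error on $S$ is at most $\epsilon$.

Conversely, suppose a proper learner has error $\epsilon=1/(2n)$ and cost $c$. It decides realizability on inputs of size $n$ at cost $c+2$: run it for at most $c$ steps, and accept if it outputs a member of $\mathcal H$ that both parties report consistent. If $\mathcal H\notin\mathrm P$, then $d$ or $k$ is infinite. Transcripts are certificates, so Lemma 4 gives $c=\Omega(n/\log n)$ for infinitely many $n$. $\blacksquare$

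## D A Protocol That Reuses Its Nets

The following refinement uses the dyadic blocks of Bentley and Saxe [BS80]. A bound of similar shape for online hitting sets appears in [BGK26].

**Proposition 5.** *Realizability can be decided with sample complexity $O(dk\log^3(2k)\log n)$.*

*Proof.* Modify the protocol so that $h_t$ is consistent with everything sent so far, rejecting if this is impossible. The proof of correctness needs only that $h_t$ errs on at most a $\frac1{3k}$ fraction of each list.

Group the rounds into $O(\log n)$ phases of at most $k$ rounds, and put $q=\lceil\log k\rceil+1$. Consider a party whose list has length $\lambda$ at the start of a phase. In place of step 1, this party sends the following nets.

- At the start of the phase, a $\frac1{3kq}$-net of the whole list.
- After round $t<k$ of the phase, where $t$ is an odd multiple of $2^j$, a $\frac1{2^{j+1}q}$-net of the *block* of entries created in rounds $t-2^j+1,\dots,t$.

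We show by induction that each round of the phase creates at most $\lambda/(3k)$ entries. Suppose this holds through round $t$, where $0\le t<k$. By the binary expansion of $t$, the current list consists of the initial list and at most $q-1$ blocks. A block spanning $2^j$ rounds has at most $2^j\lambda/(3k)$ entries. So the next hypothesis errs on at most $\lambda/(3kq)$ entries of each part, and on at most $\lambda/(3k)$ in total. This completes the induction and gives the required error bound.

The first net of a phase has size $O(dkq^2)$. For each $j<q$ there are at most $k/2^j$ further nets, each of size $O(d2^jq^2)$. A phase therefore costs $O(dkq^3)$. $\blacksquare$
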